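# A spectral law sets the synaptic dimension of invariant concept cells in a two-stratum Hebbian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept cell responds in much the same way to all stimuli of one concept. How many synapses does it need to learn this? We answer the question, up to constant factors, for the two-stratum model of Calvo Tapia, Tyukin, and Makarov in the limit of slow learning. We assume that the first stratum is perfectly selective and randomly allocated, that short-term memory does not mix concepts, and that the associations within the concept are connected and have a transitive symmetry. The critical number of synapses per stimulus is an explicit function $D$ of the spectrum of these associations. Well above $D$, with uniform allocation and a large order parameter, invariant cells emerge with high probability. Well below $D$, for a large concept, with high probability no threshold or order parameter produces them, except from a null set of initial weights. The proof also gives, on every finite connected vertex-transitive graph, the order of the Gaussian disorder at which the ground state of the Anderson Hamiltonian ceases to be uniformly flat.

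---

The brain recognizes one thing in many guises. Some neurons of the human medial temporal lobe, the *concept cells* (CCs), fire to very different pictures of one person and ignore other people [1]. Their behavior has two sides: selectivity between concepts and invariance within a concept.

Selectivity has a geometric explanation. A neuron with many synapses can separate one stimulus from exponentially many random others [2,3]. Invariance is commonly attributed to time: stimuli that follow one another are bound together by Hebbian plasticity [4]. This idea is closely related to the spectral theory of graphs [5].

Calvo Tapia, Tyukin, and Makarov [6] joined these mechanisms in a model with a selective and a concept stratum. They proposed that the input dimension $m$ of a neuron decides which concepts it can acquire. For $K$ stimuli held in memory together, they estimated $m\propto K^3/\beta^2$, where $\beta$ is the order parameter of the learning rule. However, this estimate is a sufficient condition, it rests on an assumed distribution of the input strengths, and a larger $\beta$ relaxes it at will. It does not show that any concept *requires* a high dimension. Nor does it cover concepts too large to fit in short-term memory.

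In this letter, we prove that invariance under slow learning has a critical dimension that no choice of $\beta$ or of the firing threshold can lower. We find its order for all connected concepts with a transitive symmetry, such as the phases of a tone or the cyclic shifts of an image. Complete proofs are in the Supplemental Material.

We consider $L$ stimuli partitioned into concepts. As in the analysis of the concept stratum in [6], the selective stratum has finished learning. Each of its $m$ neurons gives a unit response to exactly one stimulus. The neurons choose independently, stimulus $i$ being chosen with probability $p_i$. The case treated in [6] is $p_i=1/L$. If $m_i$ neurons have chosen stimulus $i$, the outputs $y_i\in\{0,1\}^m$ of the stratum satisfy
$$\langle y_i,y_j\rangle=m_i\delta_{ij}.\tag{1}$$

A neuron of the concept stratum receives $s=\sum_i\nu_iy_i$, where $\nu_i$ counts the copies of stimulus $i$ held in short-term memory. The *memory content* $\nu$ is a random nonzero vector of nonnegative integers. It takes finitely many values, each supported in a single concept. The weights $w\in\mathbb R^m$ obey the Oja-type rule [6,7], averaged over the input, as is usual for slow learning:
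$$\dot w=\mathbb E_\nu\big[H(v-\theta)(\beta^2s-vw)\big],\qquad v=\langle w,s\rangle .\tag{2}$$
Here $H(u)=\max\{0,u\}$ and $\theta,\beta>0$.

The neuron *responds* to a concept if $v>\theta$ for some memory content from that concept. It is *active* if it responds to at least one concept. Put $v_i=\langle w,y_i\rangle$. We call the neuron a *$\kappa$-invariant CC* for the concept $\mathcal C$ if it responds to no other concept and
$$0<\max_{i\in\mathcal C}(v_i-\theta)\le\kappa\min_{i\in\mathcal C}(v_i-\theta).\tag{3}$$
Thus it fires to every member of $\mathcal C$ presented alone, at rates that agree within a factor $\kappa$.

Let $\mathcal C$ contain $N\ge2$ stimuli. We call it *homogeneous* if the law of $(\nu_i)_{i\in\mathcal C}$ is invariant under a transitive group of permutations. We call it *connected* if the graph on $\mathcal C$ with edges $\mathbb E_\nu\nu_i\nu_j>0$ is connected. Most pairs of stimuli need never meet in memory. For such a concept, $\sigma=\sum_j\mathbb E_\nu\nu_i\nu_j$ does not depend on $i\in\mathcal C$, and the association matrix
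$$P_{ij}=\sigma^{-1}\mathbb E_\nu\nu_i\nu_j,\qquad i,j\in\mathcal C,\tag{4}$$
is symmetric, stochastic, irreducible, and positive semidefinite. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}\le1$ be the eigenvalues of $I-P$. With $k_j=2^{2^j-1}$, we define
$$D=\Bigg[\sum_{j\ge0:\;k_j<N}2^{j/2}\bigg(\frac1N\sum_{l=k_j}^{N-1}\frac1{\lambda_l^{2}}\bigg)^{1/2}\Bigg]^2.\tag{5}$$
Sums of this type go back to the work of Salem and Zygmund on random Fourier series [8].

Below, probabilities refer to the allocation of the selective stratum, and "almost every" refers to Lebesgue measure.

**Theorem 1 (critical dimension).** *Let $\mathcal C$ be homogeneous and connected, with $\sum_{i\in\mathcal C}p_i\le1/2$. Let $r=mN^{-1}\sum_{i\in\mathcal C}p_i$ be the mean number of synapses per stimulus of $\mathcal C$.*

*(a) Suppose that $p_i$ is constant on $\mathcal C$. Fix $\theta>0$ and $0<\varepsilon\le1$. There is a $\beta_0$, independent of the realized allocation, such that the following holds for $\beta\ge\beta_0$. From almost every active $w(0)$ with $\|w(0)\|<\beta$, the weights converge to a state that responds to exactly one concept. Moreover, with probability at least*
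$$1-C\exp(-c\,\varepsilon^2r/D),$$
*this concept is $\mathcal C$ for a nonempty open set of initial weights, and whenever it is $\mathcal C$, the limit is a $(1+\varepsilon)$-invariant CC.*

*(b) Let the $p_i$ be otherwise arbitrary, and let $\kappa>1$. With probability at least*
$$1-C_\kappa\big[(r/D)^{1/15}+(\ln N)^{-1/6}\big],$$
*for all $\theta,\beta>0$ the initial weights that converge to a $\kappa$-invariant CC for $\mathcal C$ form a null set.*

*The constants $C,c>0$ are absolute, and $C_\kappa$ depends only on $\kappa$.*

For uniform allocation $r=m/L$, so the critical neuronal dimension of a large concept is
$$m_{\rm cr}\asymp LD,\tag{6}$$
where $\asymp$ means equality up to constant factors. By part (b), tuning the probabilities $p_i$ within the concept cannot reduce its order.

To illustrate the law, we use the overlapping windows of [6]. An episode presents $K\ge2$ stimuli in turn, and during its $k$th window the memory holds the first $k$ of them. The first stimulus is uniform on $\mathcal C$. Equation (5) gives the following orders, with constants depending only on $d$ (Appendix G).

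| Episode | $m_{\rm cr}/L$ |
|---|---|
| Tone with $N$ phases, advancing by one phase per window | $N^3/K^4+\ln N$ |
| Lazy random walk on a $d$-dimensional torus of $N$ stimuli, $d\le3$ | $N^{4/d-1}/K^2+\ln N$ |
| The same, $d=4$ | $(\ln N)^2/K^2+\ln N$ |
| The same, $d\ge5$ | $\ln N$ |
| All $N$ stimuli in random order, $K=N$ | $\ln N$ |

About $\ln N$ synapses per stimulus are needed merely to lose no stimulus. Invariance can cost far more. At a fixed memory span, a cell for a musical note needs a number cubic in the number of phases. A longer memory replaces synapses, and a span of order $N^{3/4}$ removes the excess cost.

The obstacle is disorder. For large $\beta$, the response profile $(v_i)$ approaches a multiple of the positive solution of
$$m_i(P\phi)_i=\rho\,\phi_i.\tag{7}$$
This is a ground-state problem with the random potential $\ln m_i$, whose fluctuations have size $r^{-1/2}$. When associations spread slowly, even a weak potential makes $\phi$ very uneven. The mechanism is that of Anderson localization [9], which has also been studied in recurrent neural networks [10]. Our proof yields a result for the Anderson model itself.

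**Theorem 2 (flatness of the ground state).** *Let $\Delta\succeq0$ be the Laplacian of a finite, connected, vertex-transitive weighted graph with $N\ge2$ vertices. Compute $D$ from its eigenvalues by (5). Let $\phi>0$ be the ground state of $\Delta-g\,\mathrm{diag}(\xi)$, where $g>0$ and the $\xi_i$ are independent standard Gaussians. For $0<\varepsilon\le1$ and $\omega>0$,*
$$\mathbb P\Big(\frac{\max\phi}{\min\phi}>e^{\varepsilon}\Big)\le3e^{-c\varepsilon^2/(g^2D)},\qquad \mathbb P\Big(\frac{\max\phi}{\min\phi}<e^{\omega}\Big)\le\frac{C_\omega}{(g^2D)^{1/15}},$$
*where $c>0$ is absolute and $C_\omega$ depends only on $\omega$.*

On a torus of side $\ell$, the critical $g$ has order $\ell^{d/2-2}$ for $d\le3$, $1/\ln\ell$ for $d=4$, and $1/\sqrt{\ln\ell}$ for $d\ge5$. The first scale is the known one of the continuum Anderson Hamiltonian [11–13], whose construction for $d=2,3$ needs renormalization. Biskup, Fukushima, and König [14] treated all dimensions at the weaker disorder $g\asymp\ell^{-2}$. In four dimensions, Gabriel and Rosati [15] and Deng and Shen [16] studied fluctuations of the Green function under logarithmically weak coupling. Recent delocalization results on tori [17] concern the bulk of the spectrum. The same three regimes occur in a linear problem, the maximum of the bi-Laplacian Gaussian field [18]. To our knowledge, matching bounds for uniform flatness were not available for $d\ge4$ or for general transitive graphs.

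The proof uses no perturbation series. For sufficiency, we add a mass term to the equation for $\ln\phi$ and apply concentration of measure, a combination familiar from stochastic homogenization [19]. We then lower the mass scale by scale. By symmetry all sites have the same mean, so no renormalization constant has to be computed. For necessity, we add selective cells around random centers. The second-moment method of signal detection [20] shows that this barely changes the law of the allocation. Yet each addition has a fixed chance of destroying flatness for the rest of the process, so flatness must have been rare from the start.

In conclusion, the synaptic dimension is a real constraint in this model, as proposed in [6], and its critical value is set by the order in which stimuli are experienced. The result has limits. Selectivity of the first stratum is assumed. Fast learning, inhomogeneous concepts, and episodes that cross concept boundaries are not treated. The value $\beta_0$ is not explicit, although the step that ensures invariance needs only the polynomial bound (E3). Finally, part (b) excludes invariant cells, but not cells that fire to a whole concept at extremely unequal rates.

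---

# Supplemental material

## Appendix A: Useful results

Positive constants $C,c$ may change from line to line. They are absolute unless stated otherwise. For $f\in\mathbb R^N$, we write $\operatorname{osc}f=\max f-\min f$, $\bar f$ for the average, $\|f\|_p$ for the $\ell^p$ norm, and $|f|_p=N^{-1/p}\|f\|_p$. The norm of a random variable is $\|\cdot\|_{L^p}$. Functions act on vectors entrywise, and a vector multiplying a matrix is read as a diagonal matrix. We put $\mathbf m=(m_i)_{i\in\mathcal C}$ and $M=\mathrm{diag}(\mathbf m)$.

### 1. Poisson counts

Every atom of a Poisson law with mean $a$ is at most $C/\sqrt a$. Let $p=\sum_{i\in\mathcal C}p_i\le1/2$, and compare $\mathbf m$ with independent Poisson variables of means $mp_i$. Given their sum $k$, the two vectors have the same law. The ratio of the probabilities of this sum is
$$\frac{\mathbb P(\mathrm{Poi}(m-mp)=m-k)}{\mathbb P(\mathrm{Poi}(m)=m)}\le C,\tag{A1}$$
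by Stirling's formula. It therefore suffices to bound failure probabilities for independent Poisson counts.

### 2. Concentration of convex functions

Let the $m_i$ be independent Poisson variables of mean $r$, and let $\nabla_ih=h(\mathbf m+\delta_i)-h(\mathbf m)$. For bounded $h$, the modified logarithmic Sobolev inequality [21] states that
$$\mathbb E[he^h]-\mathbb E e^h\ln\mathbb Ee^h\le r\sum_i\mathbb E[\nabla_ih\,\nabla_ie^h].\tag{A2}$$
We define the clipped potential
$$V_i=\ln\min\{2,\max\{1/2,m_i/r\}\}.\tag{A3}$$

**Lemma 1.** *If $f:\mathbb R^N\to\mathbb R$ is convex and 1-Lipschitz in $\ell^2$, then $\|f(V)-\mathbb Ef(V)\|_{L^p}\le C\sqrt{p/r}$ for $2\le p\le r$.*

*Proof.* By mollification we may assume that $f$ is smooth. Raising $m_i$ by one changes $V_i$ by at most $2/r$, and not at all if $m_i\ge2r$. By convexity, $|\nabla_if|$ is at most $2/r$ times the larger of the two endpoint values of $|\partial_if|$.

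Take $h=tf$ with $|t|\le r$, so that $|\nabla_ih|\le2$. With $\chi_i=(\partial_if)^2e^{tf}$, we get
$$\nabla_ih\,\nabla_ie^h\le Ct^2r^{-2}\,\mathbf 1_{m_i<2r}\,[\chi_i(\mathbf m)+\chi_i(\mathbf m+\delta_i)].$$
Moreover,
$$r\,\mathbb E[\mathbf 1_{m_i<2r}\chi_i(\mathbf m+\delta_i)]=\mathbb E[m_i\mathbf 1_{m_i<2r+1}\chi_i(\mathbf m)]\le3r\,\mathbb E\chi_i.$$
Hence the right side of (A2) is at most $Ct^2r^{-1}\mathbb Ee^{tf}$. Integrating this differential inequality (Herbst's argument) gives $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2/r}$ for $|t|\le r$. We conclude by taking $t=\pm\sqrt{pr}$ and using $|x|^p\le(p/|t|)^pe^{|tx|}$. ∎

### 3. Unstable equilibria

Consider a locally Lipschitz vector field. Suppose that it is smooth near an equilibrium whose linearization has a positive eigenvalue. By the center-stable manifold theorem [22, Theorem III.7], the forward orbits that stay in a suitable neighborhood of this point lie on a submanifold of positive codimension. Countably many such neighborhoods cover all equilibria of this kind, and the time-$k$ maps are locally bi-Lipschitz. Thus the initial points that converge to any such equilibrium form a null set.

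## Appendix B: Spectral scales and the Green function

In Appendices B–D, $P$ is any symmetric, stochastic, irreducible, positive semidefinite $N\times N$ matrix that commutes with a transitive permutation group. We write $\Delta=I-P$.

### 1. Choice of scales

Let $J$ be the largest index with $k_J<N$. For $0\le j\le J$, put
$$b_j^2=\frac1N\sum_{l\ge k_j}\lambda_l^{-2},\qquad \eta_j=\frac{\sqrt{k_j/N}}{b_j},\qquad q_j=2^{j+1}.$$
Then $\sqrt D=\sum_j2^{j/2}b_j$, the $\eta_j$ increase, $\eta_0\le\lambda_1$, and $2k_{j+1}=2^{q_j}$. For $\eta>0$, define
$$B(\eta)=\frac1N\sum_{l=0}^{N-1}(\eta+\lambda_l)^{-2},\qquad Z(\eta)=N\eta^2B(\eta).$$
The function $B$ decreases, while $Z$ increases and is at most $N$. We have
$$k_j/4\le Z(\eta_j)\le2k_j,\qquad\text{or equivalently}\qquad b_j^2/4\le B(\eta_j)\le2b_j^2.\tag{B1}$$
For the upper bound, split the sum at $l=k_j$. For the lower bound, use the terms $l<k_j$ if $\lambda_{k_j}\le\eta_j$, and the remaining terms otherwise.

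For $j=\max\{J-1,0\}$ we have $k_j\le N/2$, and hence $b_j^2\ge1/2$. Since $N\le k_{J+1}$, it follows that
$$\log_2N\le q_J\le8D.\tag{B2}$$

### 2. Tilted associations

Define
$$\Phi(u)=u-\ln(Pe^u).$$
It is unchanged by adding a constant to $u$. For $u=\ln\phi$, Eq. (7) says that $\Phi(u)-\ln\mathbf m$ is constant. The derivative of $\Phi$ is $I-P_u$, where
$$P_u(x,i)=P_{xi}e^{u_i}/(Pe^u)_x$$
is a stochastic matrix.

Normalize $\min u=0$, and put $\pi=e^uPe^u$ and $\Delta_u=\pi(I-P_u)$. Then
$$\langle f,\Delta_uh\rangle=\tfrac12\sum_{x,i}P_{xi}e^{u_x+u_i}(f_x-f_i)(h_x-h_i).\tag{B3}$$
If $\operatorname{osc}u\le\omega$, we obtain
$$1\le\pi\le e^{2\omega},\qquad\Delta\preceq\Delta_u\preceq e^{2\omega}\Delta.\tag{B4}$$
The Green function
$$G^u_\eta=(\eta+I-P_u)^{-1}=(\eta\pi+\Delta_u)^{-1}\pi$$
has nonnegative entries that decrease with $\eta$, and $\eta G_\eta^u$ is stochastic.

The tilt destroys the symmetry, but a bound on each row survives. We prove it by truncation along level sets, following Stampacchia [23].

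**Lemma 2.** *If $\operatorname{osc}u\le\omega$, then $\|G^u_\eta(x,\cdot)\|_2\le Ce^{2\omega}\sqrt{B(\eta)}$ for all $x$ and $\eta>0$.*

*Proof.* Let $h=(\eta\pi+\Delta_u)^{-1}\delta_x\ge0$. The row in question is $\pi h$. Let $t_i$ be the $2^i$th largest entry of $h$, with $t_i=0$ if $2^i>N$. For $2^i\le N$, put
$$a_i=t_i-t_{i+1},\qquad f=\min\{(h-t_{i+1})_+,a_i\}.$$
The vector $f$ has at most $2^{i+1}$ nonzero entries, and $\|f\|_2^2\ge2^ia_i^2$. It is a nondecreasing 1-Lipschitz function of $h$, and $0\le f\le h$. Thus (B3) gives
$$\langle f,(\eta+\Delta)f\rangle\le\langle f,(\eta\pi+\Delta_u)h\rangle=f_x\le a_i.$$

Let $l_i=\lfloor N2^{-i-2}\rfloor$, and let $\Pi$ project onto the eigenvalues of $\Delta$ strictly below $\lambda_{l_i}$. Its rank is at most $l_i$, and its diagonal is constant by transitivity. Its entries are therefore at most $l_i/N$ in absolute value, so
$$\langle f,\Pi f\rangle\le(l_i/N)\|f\|_1^2\le\tfrac12\|f\|_2^2.$$
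It follows that $\frac12(\eta+\lambda_{l_i})2^ia_i^2\le a_i$, and so $a_i\le2^{1-i}/(\eta+\lambda_{l_i})$.

Finally, $2^{i/2}t_i=\sum_{k\ge i}2^{-(k-i)/2}\,2^{k/2}a_k$. Young's convolution inequality yields
$$\|h\|_2^2\le\sum_i2^it_i^2\le C\sum_i2^ia_i^2\le C\sum_i\frac{2^{-i}}{(\eta+\lambda_{l_i})^2}\le C\int_0^1\frac{dt}{(\eta+\lambda_{\lfloor Nt\rfloor})^2}=CB(\eta).\qquad∎$$

## Appendix C: Flat profile above the critical dimension

**Proposition 1.** *Let the $m_i$ be independent Poisson variables of mean $r$, and let $0<\varepsilon\le1$. With probability at least $1-3\exp(-c\varepsilon^2r/D)$, all $m_i$ are positive and the positive solution of (7) satisfies $\operatorname{osc}\ln\phi\le\varepsilon$.*

The proof takes four steps.

### 1. The equation with a mass

For $\eta>0$ and $V\in\mathbb R^N$, let $u^\eta=u^\eta(V)$ solve
$$\eta u+\Phi(u)=V.\tag{C1}$$
It is the unique fixed point of the sup-norm contraction $u\mapsto(V+\ln Pe^u)/(1+\eta)$. Each coordinate of $\ln Pe^u$ is convex and nondecreasing in $u$. Iterating from zero shows that every $u_x^\eta$ is convex in $V$. By the implicit function theorem,
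$$\partial u^\eta/\partial V=G_\eta^{u^\eta},\qquad\partial u^\eta/\partial\eta=-G_\eta^{u^\eta}u^\eta.\tag{C2}$$
In particular, $\operatorname{osc}[u^\eta(V+f)-u^\eta(V)]\le\eta^{-1}\operatorname{osc}f$ and $\operatorname{osc}u^\eta\le\eta^{-1}\operatorname{osc}V$.

Let $\zeta>\eta$. The path $u(t)=u^\zeta\big(V+t(\zeta-\eta)u^\eta\big)$, $0\le t\le1$, joins $u^\zeta$ to $u^\eta$. Hence
$$u^\eta-u^\zeta=(\zeta-\eta)\int_0^1G_\zeta^{u(t)}u^\eta\,dt.\tag{C3}$$
Along the path, $\operatorname{osc}u(t)\le\operatorname{osc}u^\zeta+(1-\eta/\zeta)\operatorname{osc}u^\eta$. At $t=1$ this gives
$$\operatorname{osc}u^\eta\le(\zeta/\eta)\operatorname{osc}u^\zeta.\tag{C4}$$

Suppose now that $u^\eta$ and $u^\zeta$ both have oscillation at most 1, so that $\operatorname{osc}u(t)\le2$. Each row $\alpha$ of $\zeta G_\zeta^{u(t)}$ is a probability vector, and $N\|\alpha\|_2^2\le CZ(\zeta)$ by Lemma 2. For $q\ge2$, the Jensen and Cauchy–Schwarz inequalities give
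$$|\langle\alpha,f\rangle|\le\langle\alpha,|f|^{q/2}\rangle^{2/q}\le(CZ(\zeta))^{1/q}|f|_q.$$
Subtracting a constant $\gamma$ from $u^\eta$ under the integral changes the right side of (C3) only by a constant. Therefore
$$\operatorname{osc}u^\eta\le\operatorname{osc}u^\zeta+CZ(\zeta)^{1/q}\,|u^\eta-\gamma|_q\qquad\text{for every }\gamma\in\mathbb R.\tag{C5}$$

### 2. Fluctuations at one scale

Let $\mathcal F_\eta=\{V:\operatorname{osc}u^\eta(V)\le1\}$. This set contains $0$. We extend $u_x^\eta$ from it by tangent planes, a device used for example in [24]:
$$\hat u_x^\eta(V)=\sup_{V'\in\mathcal F_\eta}\big[u_x^\eta(V')+\langle\nabla u_x^\eta(V'),V-V'\rangle\big].$$
This function is convex. It equals $u_x^\eta$ on $\mathcal F_\eta$ because $u_x^\eta$ is convex. By (C2) and Lemma 2, it is $C\sqrt{B(\eta)}$-Lipschitz on all of $\mathbb R^N$.

From now on $V$ is the random potential (A3). The construction commutes with the symmetry group, so $\gamma_\eta=\mathbb E\hat u_x^\eta(V)$ does not depend on $x$. Put $\eta_{J+1}=\infty$ and
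$$\Gamma_j=\{2^l\eta_j:l=0,1,\dots\}\cap[\eta_j,\eta_{j+1}),\qquad Y_j=\sup_{\eta\in\Gamma_j}|\hat u^\eta-\gamma_\eta|_{q_j},\qquad Y=\sum_{j=0}^JY_j.$$

For $\eta=2^l\eta_j\in\Gamma_j$, Eqs. (B1) and (B2) give $Z(\eta)\le2^{q_j}$. Since $B=Z/(N\eta^2)$ and $B$ decreases,
$$\sqrt{B(\eta)}\le\sqrt2\,b_j\min\{1,2^{q_j/2-l}\}.$$
Let $a\ge1$ satisfy $aq_J\le r$, and take $p=aq_j$. We bound the supremum by a sum, use $|\cdot|_{q_j}\le|\cdot|_p$, and apply Lemma 1 at each site:
$$\mathbb EY_j^p\le\big(Cb_j\sqrt{p/r}\big)^p\sum_{l\ge0}\min\{1,2^{q_j/2-l}\}^p\le(q_j+2)\big(Cb_j\sqrt{p/r}\big)^p.$$
Since $(q_j+2)^{1/p}\le2$, summing over $j$ gives
$$\|Y\|_{L^a}\le C\sqrt{aD/r}.\tag{C6}$$

### 3. Descent through the scales

We claim that there is an absolute $C_1$ such that, whenever $C_1Y\le1/2$,
$$\operatorname{osc}u^\eta\le C_1\sum_{i\ge j}Y_i\qquad\text{for all }j\text{ and all }\eta\in\Gamma_j.\tag{C7}$$
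We argue by downward induction on the grid $\bigcup_j\Gamma_j$. Consecutive grid points have ratio at most 2.

For all sufficiently large $\eta$, we have $V\in\mathcal F_\eta$. At any other grid point, the induction hypothesis bounds the oscillation at the preceding point by $1/2$, so (C4) again gives $V\in\mathcal F_\eta$. In both cases $u^\eta=\hat u^\eta$.

If $j=J$, then $\operatorname{osc}u^\eta\le2N^{1/q_J}Y_J\le4Y_J$. If $j<J$, we apply (C5) with $\zeta=\eta_{j+1}$ and $q=q_j$. Since $Z(\eta_{j+1})^{1/q_j}\le2$, we get
$$\operatorname{osc}u^\eta\le\operatorname{osc}u^{\eta_{j+1}}+CY_j.$$
This proves (C7). In particular, $\operatorname{osc}u^{\eta_0}\le C_1Y$.

### 4. Removal of the mass

Let $\operatorname{osc}u\le1$ and $0<\eta\le\eta_0$. We show that
$$\operatorname{osc}(G_\eta^uf)\le C\eta_0^{-1}\operatorname{osc}f.\tag{C8}$$
We may assume that $\langle\pi,f\rangle=0$, so that $|f|_2\le\operatorname{osc}f$. The matrix $I-P_u$ is self-adjoint in $\ell^2(\pi)$. By (B4), its spectral gap is at least $e^{-2}\lambda_1\ge e^{-2}\eta_0$. Thus $|G_\eta^uf|_2\le C|f|_2/\eta_0$. By Lemma 2 and (B1), $\|G_{\eta_0}^uh\|_\infty\le C|h|_2/\eta_0$ for all $h$. Now (C8) follows from the resolvent identity
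$$G_\eta^uf=G_{\eta_0}^u\big[f+(\eta_0-\eta)G_\eta^uf\big].$$

By (C2), (C8), and Grönwall's inequality, lowering $\eta$ from $\eta_0$ multiplies $\operatorname{osc}u^\eta$ by at most $e^C$, as long as the oscillation stays at most 1. By continuity, there is an absolute $C_2$ such that $C_2Y<1$ implies $\operatorname{osc}u^\eta\le C_2Y$ for all $\eta\le\eta_0$.

Let $u$ be a limit point of $u^\eta-\min u^\eta$ as $\eta\to0$. By (C1), $\Phi(u)-V$ is constant. If no count is clipped in (A3), then $e^u$ solves (7). By Perron–Frobenius uniqueness, $\operatorname{osc}\ln\phi\le C_2Y$.

Finally, take $a=c\varepsilon^2r/D$ with $c$ small. If $a<1$, the proposition is trivial. Otherwise (B2) gives $aq_J\le r$, and (C6) with Markov's inequality gives $\mathbb P(C_2Y\ge\varepsilon)\le e^{-a}$. By the Chernoff bound, clipping has probability at most $2Ne^{-r/8}$. This is also at most $e^{-a}$, by (B2) and $r\ge D/c$. ∎

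## Appendix D: No flat profile below the critical dimension

The firing threshold perturbs Eq. (7), so we must also exclude approximate solutions. Fix $\omega>0$. In this appendix, constants may depend on $\omega$. Let $\mathcal A$ be the set of positive integer vectors $\mathbf m$ that have a *witness* $u$ with
$$\operatorname{osc}u\le\omega,\qquad\operatorname{osc}[\Phi(u)-\ln\mathbf m]\le\omega\lambda_1.\tag{D1}$$

**Proposition 2.** *Let the $m_i$ be independent Poisson variables whose means $r_i$ have average $r>0$. Then $\mathbb P(\mathbf m\in\mathcal A)\le C[r^{-1/6}+(r/D)^{1/15}]$.*

It suffices to prove the bound $C/n$ for every sufficiently large integer $n$ such that
$$r\ge n^6,\qquad r/D\le n^{-15}.\tag{D2}$$
Let $\mathcal A'$ consist of the vectors in $\mathcal A$ whose average lies in $[r/2,2r]$. By Chebyshev's inequality, passing to $\mathcal A'$ costs at most $4/(Nr)$.

Condition (D1) gives $\operatorname{osc}\ln\mathbf m\le3\omega$. Hence $cr\le m_i\le Cr$ on $\mathcal A'$. If some $r_i<r/n$, Markov's inequality finishes the proof. We therefore assume that all $r_i\ge r/n$. For each element of $\mathcal A'$, we fix a witness with minimum zero.

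### 1. Comparison of two allocations

**Lemma 3.** *Let $\mathbf m$ and $\mathbf m+z$ belong to $\mathcal A'$, with $z\ge0$, and let $u$ be the witness of $\mathbf m$. Then*
$$\|G_{\lambda_1}^uz\|_\infty\le C(r+\bar z/\lambda_1).\tag{D3}$$
*If $f\ge0$ is nonzero and vanishes on the support of $z$, then also*
$$\bar z\le Cr\big(\lambda_1+N\langle f,\Delta f\rangle/\|f\|_1^2\big).\tag{D4}$$

*Proof.* Let $u'$ be the other witness. Put $\psi=e^{u'-u}$ and $W=\ln(1+z/\mathbf m)$. Then $e^{-\omega}\le\psi\le e^\omega$ and $cz/r\le W\le Cz/r$. By (D1),
$$\ln\psi-\ln P_u\psi=\Phi(u')-\Phi(u)=W-\gamma+\epsilon,$$
where $\gamma$ is a constant and $\|\epsilon\|_\infty\le\omega\lambda_1$. The mean value theorem gives
$$(I-P_u)\psi=\chi\,(W-\gamma+\epsilon),\qquad e^{-\omega}\le\chi\le e^\omega.\tag{D5}$$
The left side sums to zero against $\pi$. Hence
$$c\bar W-C\lambda_1\le\gamma\le C\bar W+C\lambda_1.$$

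Add $\lambda_1\psi$ to both sides of (D5) and apply the nonnegative matrix $G_{\lambda_1}^u$. This yields
$$\psi\ge c\,G^u_{\lambda_1}W-C(1+\bar W/\lambda_1),$$
which proves (D3).

For (D4), we may assume that $\bar W$ exceeds a large constant times $\lambda_1$. Testing (D5) against $\pi\psi$ gives $\langle\psi,\Delta_u\psi\rangle\le CN\bar W$. Testing it against $\pi f$ and using $fW=0$ gives
$$c\bar W\|f\|_1\le-\langle f,\Delta_u\psi\rangle\le C\big(\langle f,\Delta f\rangle N\bar W\big)^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality and (B4). This proves (D4). ∎

We now distinguish two cases according to the size of $R=\lambda_1\sqrt{ND}\ge1$.

### 2. A few slow modes: $R\le n^2$

The multiplicity of $\lambda_1$ is at most $\lambda_1^2Nb_0^2\le R^2$, and its spectral projection has constant diagonal. A unit eigenvector $\varphi$ therefore satisfies $\|\varphi\|_\infty\le R/\sqrt N$, and hence $\|\varphi\|_1\ge\sqrt N/R$.

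Choose its sign so that $S=\{i:\varphi_i\ge0\}$ has at least $N/2$ elements. Let $f$ be the negative part of $\varphi$. Then $\|f\|_1=\|\varphi\|_1/2$ and $\langle f,\Delta f\rangle\le\lambda_1$. By (D4), two ordered elements of $\mathcal A'$ that agree outside $S$ have totals differing by at most $CR^2\lambda_1Nr$.

Generate the counts on $S$ from the first $T$ terms of an i.i.d. sequence of sites with law proportional to $r_i$. Here $T$ is an independent Poisson variable of mean $\sum_{i\in S}r_i\ge Nr/(2n)$. Condition on the sequence and on the counts outside $S$. The values of $T$ that lead to $\mathcal A'$ lie in an interval of length $CR^2\lambda_1Nr$. Thus, by (D2),
$$\mathbb P(\mathbf m\in\mathcal A')\le C\sqrt n\,\frac{1+R^2\lambda_1Nr}{\sqrt{Nr}}\le C\sqrt n\,\big(r^{-1/2}+R^3\sqrt{r/D}\big)\le C/n.$$

### 3. Many modes: $R>n^2$

Put $\zeta_j=\max\{\eta_j,\lambda_1\}$ and $Z_j=Z(\zeta_j)$. By (B1) and the inequality $B(\lambda_1)\ge b_0^2/4$,
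$$b_j^2/4\le B(\zeta_j)\le2b_j^2,\qquad Z_j\ge k_j/4.$$
Define
$$U_j=\frac{(\zeta_j+\Delta)^{-1}}{\sqrt{B(\zeta_j)}},\qquad U=\sum_{j=0}^J2^{j/2}U_j.$$
Each $U_j$ is symmetric, positive definite, and entrywise nonnegative. Its rows have $\ell^2$ norm 1 and sum $\sqrt{N/Z_j}$. So the row sums of $U$ are at most $C\sqrt N$.

Let $X,X'$ be independent uniform sites. The variable $(U_iU_j)(X,X')$ lies in $[0,1]$ and has mean $(Z_iZ_j)^{-1/2}$. Consequently, for $p\ge1$,
$$\|U^2(X,X')\|_{L^p}\le\Big(\sum_j2^{j/2}Z_j^{-1/(2p)}\Big)^2\le Cp,\tag{D6}$$
where we used $Z_j\ge2^{2^j}/8$.

Set $t=n^{-3}$. One *step* chooses a uniform site $X$ and adds $z=\sum_jz^j$ to the allocation. Given $X$, the $z_i^j$ are independent Poisson variables of means $t\sqrt r\,2^{j/2}U_j(X,i)$. Starting from $\mathbf m^{(0)}=\mathbf m$, we perform $n$ independent steps and obtain
$$\mathbf m^{(0)}\le\mathbf m^{(1)}\le\dots\le\mathbf m^{(n)}.$$

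*The steps barely change the law.* Under $\mathrm{Poi}(r_i)$, the product of the likelihood ratios of $\mathrm{Poi}(r_i+a)$ and $\mathrm{Poi}(r_i+a')$ has mean $e^{aa'/r_i}$. Since $r_i\ge r/n$, the $\chi^2$ divergence of the law of $\mathbf m^{(1)}$ from that of $\mathbf m^{(0)}$ is at most
$$\mathbb E\exp\big(nt^2U^2(X,X')\big)-1\le\sum_{p\ge1}\frac{(Cnt^2p)^p}{p!}\le Cn^{-5}.$$
Their total variation distance is therefore at most $Cn^{-5/2}$. A step is a Markov kernel and does not increase this distance. By the triangle inequality,
$$\mathbb P(\mathbf m^{(l)}\in\mathcal A')\ge\mathbb P(\mathbf m\in\mathcal A')-C/n,\qquad0\le l\le n.\tag{D7}$$

*A step often has a large effect.* Condition on a value $\mathbf m^{(l)}\in\mathcal A'$ with witness $u$. For the next step, put
$$\Xi=\sum_j(G_{\zeta_j}^uz^j)_X\le(G_{\lambda_1}^uz)_X.$$
Lemma 2 and the normalization of the rows of $U_j$ give
$$\mathbb E[\Xi\mid X]\le Ct\sqrt{rD},\qquad\operatorname{Var}(\Xi\mid X)\le Ct\sqrt r\sum_j2^{j/2}b_j^2\le Ct\sqrt r\,D.$$
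Since $t\sqrt r\ge1$, we have $\mathbb E\Xi^2\le Ct^2rD$.

For a lower bound on the mean, note that $G^u_\zeta\ge(\zeta\pi+\Delta_u)^{-1}$ entrywise. Also, $(\zeta\pi+\Delta_u)^{-1}\succeq e^{-2\omega}(\zeta+\Delta)^{-1}$ by (B4). Averaging over $X$ produces a trace:
$$\mathbb E\Xi\ge t\sqrt r\sum_j\frac{2^{j/2}}N\operatorname{tr}\big[(\zeta_j\pi+\Delta_u)^{-1}U_j\big]\ge e^{-2\omega}t\sqrt r\sum_j2^{j/2}\sqrt{B(\zeta_j)}\ge ct\sqrt{rD}.$$
The Paley–Zygmund inequality now gives $\mathbb P(\Xi\ge c_1t\sqrt{rD})\ge c_1$ for some $c_1>0$ depending only on $\omega$.

*A large effect rarely occurs twice.* Call $l\in\{0,\dots,n-1\}$ *marked* if $\mathbf m^{(l)}\in\mathcal A'$ and the next step has $\Xi\ge c_1t\sqrt{rD}$. Let $\mathcal N$ be the number of marked indices. By (D7),
$$\mathbb E\mathcal N\ge c_1n\,[\mathbb P(\mathbf m\in\mathcal A')-C/n].\tag{D8}$$

Let $\Theta$ be the average entry of $\mathbf m^{(n)}-\mathbf m^{(0)}$. Then $\mathbb E\Theta\le Cnt\sqrt{r/N}$. If $l<l'$ are both marked, we apply (D3) to $\mathbf m^{(l)}$ and $\mathbf m^{(l')}$ and obtain
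$$c_1t\sqrt{rD}\le C(r+\Theta/\lambda_1).$$
By Markov's inequality,
$$\mathbb P(\mathcal N\ge2)\le C\big(t^{-1}\sqrt{r/D}+n/R\big)\le C/n.$$
Thus $\mathbb E\mathcal N\le1+n\,\mathbb P(\mathcal N\ge2)\le C$. Together with (D8), this gives $\mathbb P(\mathbf m\in\mathcal A')\le C/n$ and proves Proposition 2. ∎

## Appendix E: Learning in the concept stratum

### 1. Equilibria

Put $F(w)=\frac12\mathbb E_\nu H(\langle w,s\rangle-\theta)^2$. A state is active exactly when $F>0$. Equation (2) reads
$$\dot w=\beta^2\nabla F-\langle w,\nabla F\rangle w.$$
The vector field is locally Lipschitz, $\langle w,\nabla F\rangle\ge2F$, and
$$\frac d{dt}\|w\|^2=2(\beta^2-\|w\|^2)\langle w,\nabla F\rangle.$$
Solutions are therefore bounded, and the ball of radius $\beta$ is invariant. An active equilibrium satisfies $\|w\|=\beta$ and $\nabla F=\mu w$ with $\mu>0$.

In particular, such a $w$ is a nonnegative combination of the $y_i$. Split its coordinates into blocks according to the concept chosen by the presynaptic neuron. A block is nonzero exactly when $w$ responds to that concept.

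Let $A$ be the set of values of $s$ with $\langle w,s\rangle>\theta$. With $\Sigma_A=\mathbb E_\nu[ss^T\mathbf 1_A]$ and $s_A=\mathbb E_\nu[s\mathbf 1_A]$, the equilibrium equation is
$$(\Sigma_A-\mu)w=\theta s_A.\tag{E1}$$
Call the equilibrium *regular* if $\langle w,s\rangle\ne\theta$ for every value of $s$. The field is then smooth nearby. Its linearization preserves $w^\perp$ and acts there as the compression of $\beta^2(\Sigma_A-\mu)$.

Call a regular equilibrium a *saddle* if $\Sigma_A$ has at least two eigenvalues above $\mu$, counted with multiplicity. The linearization then has a positive eigenvalue. By Appendix A.3, only a null set of initial weights converges to saddles.

We also need the equation for $v=(v_i)_{i\in\mathcal C}$. Multiplying $\nabla F=\mu w$ by $y_i$ gives
$$\mu v=\sigma M(Pv-\tau),\qquad\tau_i=\sigma^{-1}\mathbb E_\nu\big[\nu_i\min\{\langle w,s\rangle,\theta\}\big]\in[0,\theta].\tag{E2}$$
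Here we used $w\ge0$ and $\sigma\ge\mathbb E_\nu\nu_i$. If all $v_i>\theta$, then $\tau$ is a positive constant by homogeneity.

### 2. Competition between concepts

**Lemma 4.** *For all sufficiently large $\beta$, every active $w(0)$ with $\|w(0)\|<\beta$ converges to an active equilibrium. For almost every such $w(0)$, the limit responds to exactly one concept.*

*Proof.* Let $A$ range over the sets of values of $s$. Let $\Lambda$ consist of the eigenvalues of all $\Sigma_A$ and the roots $\mu$ of all equations
$$\langle s,(\Sigma_A-\mu)^{-1}s_A\rangle=1.$$
Each left side is rational in $\mu$ and vanishes at infinity. So $\Lambda$ is finite, and it does not depend on $\beta$. By (E1), active equilibria with $\mu\notin\Lambda$ are regular. There are finitely many of them, because $\theta^2\|(\Sigma_A-\mu)^{-1}s_A\|^2=\beta^2$ has finitely many roots.

We claim that for large $\beta$ no active equilibrium has $\mu\in\Lambda$. Otherwise there are equilibria $w_k$ with a common $\mu$, with $\beta_k\to\infty$, and with $w_k/\beta_k$ tending to a unit vector $e\ge0$. In the limit, $\mu e=\mathbb E_\nu[\langle e,s\rangle s]$. For large $k$, we get
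$$0<\mathbb E_\nu[\langle e,s\rangle\langle w_k,s\rangle]=\mu\langle e,w_k\rangle=\mathbb E_\nu[\langle e,s\rangle H(\langle w_k,s\rangle-\theta)].$$
This is impossible, since $H(x-\theta)<x$ for $x>0$.

In the closed ball, $\dot F=\beta^2\|\nabla F\|^2-\langle w,\nabla F\rangle^2\ge0$. Where $F>0$, equality holds only at equilibria. These are finite in number, so LaSalle's invariance principle gives convergence.

Finally, $\Sigma_A$ is block diagonal. By (E1), each nonzero block $w'$ of an equilibrium satisfies
$$\langle w',(\Sigma_A-\mu)w'\rangle=\theta\langle w',s_A\rangle>0.$$
An equilibrium with two nonzero blocks is thus a saddle. ∎

### 3. Proof of Theorem 1(a)

There are finitely many allocations, so one bound on $\beta$ serves for all of them in Lemma 4. By Proposition 1 and (A1), with the stated probability all $m_i$, $i\in\mathcal C$, are positive and $\operatorname{osc}\ln\phi\le\varepsilon/4$. We work on this event and normalize $\min\phi=1$.

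Consider an active equilibrium that responds only to $\mathcal C$. Put $u=\ln\phi$ and $h=v/\phi\ge0$. Equations (7) and (E2) give
$$\Delta_uh=\pi\Big[\Big(1-\frac\mu{\sigma\rho}\Big)h-\frac\tau{P\phi}\Big].$$
The entries on the left sum to zero, and $0\le\tau/(P\phi)\le\theta$. Since $h\ge0$, both terms on the right have $\ell^1$ norm at most $CN\theta$. By (B4), $\operatorname{osc}h\le CN\theta/\lambda_1$.

On the other hand, $\beta^2=\sum_iv_i^2/m_i$, so $\max h\ge c\beta/\sqrt N$. Suppose that
$$\beta\ge\frac{C\,\theta N^{3/2}}{\varepsilon\lambda_1}\tag{E3}$$
with $C$ large enough. Then
$$(1-\varepsilon/4)\max h\le v_i-\theta\le e^{\varepsilon/4}\max h\qquad\text{for all }i\in\mathcal C.$$
This implies (3) with $\kappa=1+\varepsilon$.

It remains to show that $\mathcal C$ is chosen. If $w(0)$ does not respond to a concept, then (2) only multiplies the corresponding block by a factor in $(0,1]$, so the neuron never responds to it. Now put weight $2\theta$ on one synapse from $\mathcal C$ and zero on the others. For $\beta>2\theta$, all nearby vectors lie in the ball and respond only to $\mathcal C$. By Lemma 4, they converge to equilibria that respond only to $\mathcal C$. ∎

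### 4. Proof of Theorem 1(b)

Suppose that, for some $\theta$ and $\beta$, a non-null set of initial weights converges to $\kappa$-invariant CCs for $\mathcal C$. Each limit is an active equilibrium whose other blocks vanish. It is regular, since $\langle w,s\rangle>\theta$ for contents from $\mathcal C$ and $\langle w,s\rangle=0$ for the others. At least one of these limits is not a saddle, and we fix it. We show that (D1) holds with $\omega=2\kappa^3$.

All $m_i$, $i\in\mathcal C$, are positive by (3), and $\tau\in(0,\theta]$ is a constant. Hence each of $v$ and $Pv-\tau$ has a ratio of largest to smallest entry of at most $\kappa$. Put
$$u=\ln v,\qquad f=\frac{Pv}{Pv-\tau}=1+\frac\tau{Pv-\tau}.$$
Then $\operatorname{osc}u\le\ln\kappa$, and (E2) gives
$$\operatorname{osc}[\Phi(u)-\ln\mathbf m]=\operatorname{osc}\ln f\le\min\{\ln\kappa,\ \kappa(\min f-1)\}.\tag{E4}$$

The nonzero eigenvalues of $\Sigma_A$ are those of $\sigma MP$. By (E2), conjugation by $\mathrm{diag}(v)$ turns $\sigma MP/\mu$ into $fP_u$. Since the equilibrium is not a saddle, the second largest eigenvalue of $fP_u$ is at most 1.

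The matrix $\pi P_u$ is symmetric and positive semidefinite, and the Rayleigh quotient of $fP_u$ is $\langle h,\pi P_uh\rangle/\langle h,\pi h/f\rangle$. The min–max principle and (B4) therefore give
$$(\min f)(1-\kappa^2\lambda_1)\le1.$$
If $\kappa^2\lambda_1\le1/2$, then $\min f-1\le2\kappa^2\lambda_1$. Otherwise $\ln\kappa\le2\kappa^3\lambda_1$. In both cases (E4) proves (D1).

The event $\mathbf m\in\mathcal A$ involves neither $\theta$ nor $\beta$. By (A1), we may estimate its probability for Poisson counts. If $r\ge\frac12\ln N$, Proposition 2 gives the required bound. If $r<\frac12\ln N$, the probability that all counts are positive is already small:
$$\prod_i(1-e^{-r_i})\le\exp(-Ne^{-r})\le e^{-\sqrt N}.\qquad∎$$

## Appendix F: Ground state of the Anderson Hamiltonian

We prove Theorem 2. For small $t>0$, the matrix $P=I-t\Delta$ satisfies the assumptions of Appendix B, and its spectral sum (5) equals $D/t^2$. Take independent Poisson counts of mean $r=(tg)^{-2}$. The ratio of $r$ to this spectral sum is $1/(g^2D)$.

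As $t\to0$, the central limit theorem gives convergence in law:
$$\frac1t\Big(I-\frac{MP}r\Big)=\frac Mr\Delta-g\,\frac{M-r}{\sqrt r}\ \Longrightarrow\ \Delta-g\,\mathrm{diag}(\xi).$$
With probability tending to one, all counts are positive. The positive solution of (7) is then the eigenvector for the lowest eigenvalue on the left. The lowest eigenvalue on the right is simple and has a positive eigenvector. So the normalized eigenvectors converge in law.

Both events in Theorem 2 are open. The two bounds follow from Propositions 1 and 2 and the portmanteau theorem, because $r^{-1/6}\to0$. ∎

## Appendix G: Critical dimension in the examples

### 1. Spectra of associations

Let an episode follow a Markov chain with a doubly stochastic matrix $Q$ and a uniform initial state. Averaging over the $K$ windows gives
$$P=\tfrac12\,\mathbb E\big[Q^{h}+(Q^T)^{h}\big],\qquad h=|a-b|,$$
where $(k,a,b)$ is uniform among the triples with $1\le a,b\le k\le K$.

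For a tone, $Q$ is the cyclic shift. Consider the Fourier mode $\vartheta\in[-\pi,\pi]$. At fixed $k\ge2$, the average of $1-\cos h\vartheta$ is
$$1-\frac{\sin^2(k\vartheta/2)}{k^2\sin^2(\vartheta/2)}\asymp\min\{1,k^2\vartheta^2\}.$$
Averaging with weights $k^2$ and ordering the modes gives $\lambda_l\asymp\min\{1,K^2(l/N)^2\}$.

For the lazy walk on a torus, the eigenvalues of $Q$ are $1-\alpha_l\in[0,1]$, with $\alpha_l\asymp(l/N)^{2/d}$. For $K\ge2$, we have $h\le K$, and $h\ge K/4$ with probability bounded below. Thus
$$\lambda_l=\mathbb E[1-(1-\alpha_l)^h]\asymp\min\{1,K(l/N)^{2/d}\}.$$

If all $N$ stimuli appear in random order, then conditionally on the concept, $\mathbb E_\nu\nu_i^2=(N+1)/(2N)$ and $\mathbb E_\nu\nu_i\nu_j=(N+1)/(3N)$ for $i\ne j$. Hence $\lambda_l=2N/(2N+1)$ for all $l\ge1$.

### 2. Evaluation of $D$

If $\lambda_l\asymp1$ for $l\ge1$, then $D\asymp2^J\asymp\ln N$.

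In the other cases, $\lambda_l^{-2}\asymp1+\varkappa^{-2}(N/l)^{4/d}$. Here $\varkappa=K$ for the walk, while $\varkappa=K^2$ and $d=1$ for the tone. Therefore
$$\sqrt D\asymp\sqrt{\ln N}+\frac1\varkappa\sum_{j=0}^J2^{j/2}\sqrt{S_j},\qquad S_j=\frac1N\sum_{l=k_j}^{N-1}(N/l)^{4/d}.$$

For $d\le3$, we have $S_j\le C(N/k_j)^{4/d-1}$, with equality in order at $j=0$. That term dominates the sum.

For $d=4$, we have $S_j\le C\ln N$. At $j=\max\{J-1,0\}$, we also have $S_j\ge\frac12\ln N$, because $k_j\le\sqrt N$. The sum is then of order $\ln N$.

For $d\ge5$, we have $S_j\le C$, and the sum is $O(\sqrt{\ln N})$. These estimates give the table in the main text.
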